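\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\tm}{t_{\mathrm{meet}}^{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
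\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[Gaussian fluctuations of meeting times]{Gaussian fluctuations of expected meeting times on strictly supercritical Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two independent discrete-time simple random walks start from stationarity on the largest component of $\cG(n,p)$. Assuming $\liminf np>1$ and $\limsup p<1$, we prove that their expected meeting time, as a function of the graph, satisfies a non-degenerate central limit theorem. Such a theorem was known for $np\gg\log n$; ours includes bounded mean degrees. Throughout the range the centring can be taken to be $n\theta(np)-1$, where $\theta$ is given by a non-collision probability on the Poisson Galton--Watson tree and $\theta(d)=1+d^{-2}+2d^{-3}+O(d^{-4})$ as $d\to\infty$.
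\end{abstract}

\maketitle

\section{Introduction}

Take a finite, connected, non-bipartite graph with degrees $d_x$. Let $(X_k)$ and $(Y_k)$ be independent simple random walks on it, both of which move at every integer time. Write $P$ for their transition matrix, $\pi$ for its invariant distribution, and $\PB_{x,y}$, $\EB_{x,y}$ for probability and expectation when $(X_0,Y_0)=(x,y)$. The \textit{meeting time} and the \textit{re-meeting time} are
\[
\tau=\inf\{k\ge0:X_k=Y_k\},\qquad \tau^+=\inf\{k\ge1:X_k=Y_k\},
\]
and the \textit{expected meeting time from stationarity} is
\begin{equation}
\tm=\sum_{x,y}\pi_x\pi_y\,\EB_{x,y}\tau .
\end{equation}
When the graph is drawn at random, $\tm$ becomes a random variable. Where is it located, and how does it fluctuate?

For the Erd\H{o}s--R\'enyi graph $\cG(n,p)$, van Belle and Klimovsky \cite{BK24} proved that $\tm/n\to1$ in probability when $np$ is of order $n^\beta$ with $\beta>1/2$. They later obtained a central limit theorem for $np\gg\log n$ and $\limsup p<1$ \cite{BK26}. In these regimes the graph is an almost regular expander. We prove a central limit theorem whenever $\liminf np>1$ and $\limsup p<1$, and we identify the centring.

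\subsection*{Outline of the article}
Sections~\ref{sec:formulas}--\ref{sec:main} contain two deterministic formulas and the main theorem, and Section~\ref{sec:related} reviews earlier work. The formulas are proved in Section~\ref{sec:kac}. Section~\ref{sec:normal} gives a criterion for asymptotic normality with positive variance. Section~\ref{sec:sparse}, the core of the article, treats $np\le n^{0.35}$. Section~\ref{sec:dense} treats larger degrees and completes the proof. Section~\ref{sec:discussion} discusses what remains open. The results we quote are stated in the Appendix.

\subsection{Meeting time formulas via re-meeting times}\label{sec:formulas}
We start from two variants of Kac's formula, in the spirit of \cite[Chapter~2]{AF02}. Both hold on any finite, connected, non-bipartite graph. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

\begin{proposition}[Truncated Kac formula]\label{prop:kac}
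Let $T\in\mathbb N$ and $\eta\in[0,1]$ satisfy $|P^j(x,y)/\pi_y-1|\le\eta$ for all $x,y$ and all $j\ge T$. Put $\chi_T=\sum_z\pi_z^2\,\PB_{z,z}(\tau^+>T)$. Then
\[
|\chi_T\,\tm-1|\le\|\pi\|^2\Big(2T+3\eta\,\tm+4T\|\pi\|^2\,(T+4\tm)\Big).
\]
\end{proposition}

On dense graphs the fluctuations of $\tm$ are smaller than one, so we also need an exact formula. Let $A$ be the adjacency matrix, $D=\diag(d_x)$ and $\hat P=D^{-1/2}AD^{-1/2}$. The symbol $\circ$ denotes the entrywise product.

\begin{proposition}[Reduction to the diagonal]\label{prop:K}
If $K=\sum_{k\ge0}(\hat P^k\circ\hat P^k-\pi\pi^\top)$ is invertible, then $\tm=1/(\pi^\top K^{-1}\pi)$.
\end{proposition}

\subsection{A first guess from the local limit}\label{sec:guess}
Let $\cT$ be the Galton--Watson tree with root $\rho$ and Poisson offspring of mean $d>1$, and let $q=q(d)$ be its extinction probability. Define
\begin{equation}\label{eq:theta}
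\mu(d)=d(1-q^2),\qquad
\kappa(d)=\E\big[d_\rho^2\,\PB^{\cT}_{\rho,\rho}(\tau^+=\infty)\big],\qquad
\theta(d)=\frac{\mu(d)^2}{\kappa(d)} .
\end{equation}
Here and below, isolated vertices contribute zero to such expressions. Note that $\mu(d)=\E[d_\rho;|\cT|=\infty]$.

Proposition~\ref{prop:kac} suggests that $\tm$ is close to $(\sum_zd_z)^2/\sum_zd_z^2\PB_{z,z}(\tau^+>T)$. Since $\cG(n,d/n)$ looks locally like $\cT$, one expects $\tm\approx n\theta(d)$ on its giant component.

This reasoning says nothing on the scale $\sqrt n$. For fixed $d$, the giant component has a vanishing spectral gap, and its mixing time is much larger than its diameter. Each summand above therefore depends on the whole component. We shall split the sum according to the value $k$ of $\tau^+$, and bound the influence of one edge on the $k$-th part by the $2k$-step return probability of a \emph{single} walk.

\subsection{Meeting times on supercritical Erd\H{o}s--R\'enyi random graphs}\label{sec:main}
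Let $G\sim\cG(n,p)$, with law $\P$ and expectation $\E$. We write $\tm$ for the expected meeting time on the largest component $\cC$ of $G$. If $\cC$ is bipartite we set $\tm=0$; this event has vanishing probability under our assumptions. Convergence in law is denoted by $\Rightarrow$.

\begin{theorem}[Central limit theorem]\label{thm:main}
There is a continuous function $\sigma\colon(1,\infty)\to(0,\infty)$ with the following property. If $p=p_n$ satisfies $\liminf np>1$ and $\limsup p<1$, then, with $d=np$,
\begin{equation}\label{eq:main}
\frac{\tm-\big(n\theta(d)-1\big)}{(1-p)\,\sigma(d)\sqrt n}\ \Rightarrow\ \cN(0,1).
\end{equation}
The function $\theta$ is finite, positive and continuous on $(1,\infty)$. As $d\to\infty$,
\begin{equation}\label{eq:expansion}
\theta(d)=1+\frac1{d^2}+\frac2{d^3}+O(d^{-4}),\qquad d\,\sigma(d)\to\sqrt2 .
\end{equation}
\end{theorem}

\begin{remark}
For fixed $d>1$, the theorem says that $(\tm-n\theta(d))/\sqrt n\Rightarrow\cN(0,\sigma(d)^2)$. It also shows that the scale $\sqrt{2n}(1-p)/d$ found in \cite{BK26} is correct however slowly $d$ diverges. For $d\gg\sqrt n$ and $\limsup p<1$, it gives $\tm=n-1+o_\P(1)$.
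\end{remark}

\subsection{Related literature}\label{sec:related}
The closest result is \cite[Theorem~A]{BK26}: if $d\gg\log n$ and $\limsup p<1$, then $\tm-\E\tm$ is asymptotically normal on the scale $\sqrt{2n}(1-p)/d$. That paper traces the fluctuations to the centred number of two-edge paths, and controls a remainder by the influence of single edges. We use both ideas. Its estimates rest on degree concentration and a uniform spectral bound, which fail for bounded $d$. Section~\ref{sec:dense} lies within the range of \cite{BK26} and is included to obtain the explicit centring. The revised version of \cite{BK24} extends the law of large numbers to $d\gg\log n$ and to other models. Koval, Peres and Trapman \cite{KPT26} show that the continuous-time meeting time on $\cC$ has order $n$ for fixed $d>1$ and down to the critical window.

The principle that the leading constant is determined by a local non-collision probability is well established. See \cite{Dur10} for the prediction, \cite{CFR09} for random regular graphs, \cite{HLYZ22} for configuration models with bounded degrees, and \cite{ACHQ24} for directed ones.

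Our geometric estimates follow known lines; we prove them because we need uniformity in $d$ and non-lazy walks. Poorly expanding sets in the giant component were analysed in \cite{FR08,BKW14}, and its large cuts in \cite{LM01}. Bounding return probabilities by removing such sets goes back to \cite{Vir00}; see \cite{HMT26} for Galton--Watson trees. We also borrow the truncation from the spectral profile method \cite{GMT06} and the link between bipartiteness and the least eigenvalue \cite{Tre12}.

Central limit theorems for other non-local functionals of $\cG(n,d/n)$ have been proved by local approximation in \cite{Cao21} and, using the Efron--Stein inequality, in \cite{AEKP25}. Our variance lower bound is related to the reverse Poincar\'e inequality of \cite{ST24}.

\section{Meeting times: Two consequences of Kac's formula}\label{sec:kac}

Put $t=\tm$, $h(x,y)=\EB_{x,y}\tau$, $r_z=\EB_{z,z}\tau^+$ and $Q=P\otimes P$. Conditioning on the first step gives
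\begin{equation}\label{eq:poisson}
(I-Q)h=1-\sum_zr_z\I_{(z,z)} .
\end{equation}
Integrating against $\pi\otimes\pi$ yields Kac's formula
\begin{equation}\label{eq:kac}
\sum_z\pi_z^2r_z=1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kac}]
By assumption $|Q^Th-t|\le3\eta t$ everywhere. Hence
\begin{equation}\label{eq:hmax}
\max h\le T+(1+3\eta)t\le T+4t .
\end{equation}
The Markov property at time $2T$ gives
\[
r_z=\EB_{z,z}[\tau^+\wedge2T]+\EB_{z,z}[h(X_{2T},Y_{2T});\tau^+>T]-\EB_{z,z}[h(X_{2T},Y_{2T});T<\tau^+\le2T].
\]
The first term is at most $2T$. By the Markov property at time $T$, the second is within $3\eta t$ of $t\,\PB_{z,z}(\tau^+>T)$. For $j\ge T$ we have $\PB_{z,z}(X_j=Y_j)\le4\|\pi\|^2$, so the last expectation is at most $4T\|\pi\|^2(T+4t)$. Insert these bounds into \eqref{eq:kac}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Apply $Q^k$ to \eqref{eq:poisson}, sum over $k\ge0$ and evaluate at $(x,x)$. Since $h(x,x)=0$ and $Q^kh\to t$, formula \eqref{eq:kac} gives
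\[
t=\sum_{k\ge0}\sum_z\big(P^k(x,z)^2-\pi_z^2\big)r_z .
\]
Multiply by $\pi_x$ and use $\pi_xP^k(x,z)^2=\pi_z\hat P^k(x,z)^2$. This shows that $t\pi=Kw$ with $w_z=\pi_zr_z$. Therefore $1=\pi^\top w=t\,\pi^\top K^{-1}\pi$.
\end{proof}

\section{Normal approximation by pattern sums}\label{sec:normal}

Let $Z$ be a function of $G\sim\cG(n,p)$. Write $G+ab$ and $G-ab$ for $G$ with the edge $ab$ forced to be present and absent, respectively. Put
\[
\nabla_{ab}Z=Z(G+ab)-Z(G-ab),\qquad \cD(Z)^2=\frac{p(1-p)}n\sum_{a<b}\E(\nabla_{ab}Z)^2 .
\]
Let $Z^{(j)}$ be the orthogonal projection of $Z$ on the span of the products of $j$ distinct centred edge indicators. Then
\begin{equation}\label{eq:chaos}
\Var Z=\sum_{j\ge1}\E(Z^{(j)})^2\le\sum_{j\ge1}j\,\E(Z^{(j)})^2=n\cD(Z)^2 ,
\end{equation}
which is the Efron--Stein inequality. Note that $\cD$ is a seminorm.

An \textit{embedding} $\iota\colon H\hookrightarrow G$ is an injective map of vertices that sends edges to edges. A \textit{pattern sum} is a finite linear combination of statistics
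\begin{equation}\label{eq:pattern}
\sum_{\iota\colon H\hookrightarrow G}\ \prod_{x\in H}g_x(d_{\iota(x)}),
\end{equation}
where $H$ is a finite connected graph and the $g_x\colon\mathbb Z_{\ge0}\to\mathbb R$ are bounded. The coefficients, the graphs $H$ and the functions $g_x$ do not depend on $n$.

\begin{proposition}\label{prop:criterion}
Let $np\to d_\infty\in(0,\infty)$. Let $L=L_n$ be functions of $G$, and let $Z_1,Z_2,\dots$ be pattern sums such that
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\cD(L-Z_J)=0 .
\]
Then $\Var(L)/n\to s^2$ and $(L-\E L)/\sqrt n\Rightarrow\cN(0,s^2)$, where $s\in[0,\infty)$ depends only on $d_\infty$ and $(Z_J)$. If $\liminf\cD(L)>0$, then $s>0$.
\end{proposition}

\begin{proof}
\textit{Step 1: reduction to subgraph counts.} Let $\|g\|_*=\sup_j2^{-j}|g(j)|$. We claim that the statistic $Z$ in \eqref{eq:pattern}, with the $g_x$ bounded or not, satisfies
\begin{equation}\label{eq:multilinear}
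\limsup_n\cD(Z)\le C(H,d_\infty)\prod_x\|g_x\|_* .
\end{equation}
Indeed, $|\nabla_{ab}Z|\le2\prod_x\|g_x\|_*\sum_\iota2^{\sum_xd_{\iota(x)}}$. The sum runs over embeddings into $G+ab$ whose image meets $\{a,b\}$, and degrees are taken in $G+ab$. Expand the square of this sum. Two such images, together with $ab$, form a connected graph with some number $j\le2|H|$ of further vertices and at least $j$ further edges. The expected number of pairs is therefore bounded. Given that the edges of a pair are present, the exponent is at most a constant plus a constant times a binomial variable of bounded mean. This proves \eqref{eq:multilinear}.

Polynomials are $\|\cdot\|_*$-dense in the Banach space $\{g:2^{-j}g(j)\to0\}$. To see this, note that a continuous functional on this space is a sequence $(a_j)$ with $\sum_j2^j|a_j|<\infty$. If it annihilates all polynomials, then all derivatives of $\sum_ja_jz^j$ vanish at $z=1$. This function is analytic for $|z|<2$, so the functional is zero.

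Since \eqref{eq:pattern} is linear in each $g_x$, the bound \eqref{eq:multilinear} lets us replace the $g_x$ by polynomials at an arbitrarily small cost in $\limsup\cD$. For polynomial $g_x$, expanding the powers of the degrees turns \eqref{eq:pattern} into a fixed linear combination of counts of connected subgraphs. We may thus assume that every $Z_J$ is such a combination.

\textit{Step 2: normality.} Consider the joint cumulant of indicators $\I\{H_i\subset G\}$, $i\le r$, with connected $H_i$. It vanishes unless $\bigcup_iH_i$ is connected, and it is $O(p^m)$ if this union has $m$ edges. A connected union has at most $m+1$ vertices, so every cumulant of $Z_J$ is $O(n)$. Sorting the pairs $(H_1,H_2)$ by isomorphism type shows that $\Var(Z_J)/n$ tends to a limit $s_J^2$ determined by $Z_J$ and $d_\infty$. Hence $(Z_J-\E Z_J)/\sqrt n\Rightarrow\cN(0,s_J^2)$. By \eqref{eq:chaos}, the sequence $(s_J)$ is Cauchy, and both assertions pass to $L$ with $s=\lim s_J$.

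\textit{Step 3: positivity.} The statistic $Z_J$ is a polynomial in the edge indicators, of degree at most some $m_J$ independent of $n$. So $L^{(j)}=(L-Z_J)^{(j)}$ for $j>m_J$, and \eqref{eq:chaos} gives
\[
\cD(L)^2\le m_J\Var(L)/n+\cD(L-Z_J)^2 .
\]
If $s=0$, letting $n\to\infty$ and then $J\to\infty$ shows that $\cD(L)\to0$.
\end{proof}

\section{Application to sparse random graphs}\label{sec:sparse}

In this section $d_*>1$ is fixed, $n$ is large, and
\[
d_*\le d=np\le n^{0.35},\qquad T=\lceil n^{0.01}\rceil .
\]
Constants $c,C>0$ may change from line to line. They depend only on $d_*$ and on parameters shown as subscripts. We abbreviate ``with probability tending to one'' to w.h.p. The component of a vertex $a$ is $\cC(a)$. For a vertex set $U$, we write $\vol(U)=\sum_{x\in U}d_x$, and $\partial U$ is the set of edges with exactly one end in $U$.

\subsection{Traps, mixing and return probabilities}
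Given $\alpha,\delta\in(0,1/2)$, call $U$ a \textit{trap} if it induces a connected subgraph, $|U|\le\delta n$ and $|\partial U|\le\alpha\vol(U)$.

\begin{lemma}\label{lem:traps}
There are $\alpha,\delta$, depending only on $d_*$, such that for every $s\ge1$ the expected number of traps with $s$ vertices is at most $ne^{-cds}$.
\end{lemma}

\begin{proof}
The expected number of $s$-vertex trees in $G$ is $\binom nss^{s-2}p^{s-1}\le n(ed)^s\le ne^{bds}$, where $b=(1+\log d_*)/d_*<1$. Condition on the presence of such a tree, with vertex set $U$ and $s\le\delta n$. Then $|\partial U|$ is binomial with mean at least $(1-\delta)ds$. The number $N$ of further edges inside $U$ is an independent binomial variable with mean at most $\delta ds$.

If $U$ is a trap, then $|\partial U|\le4\alpha(s+N)$. By the exponential Markov inequality with parameter $\alpha^{-1/2}$, this has probability at most
\[
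\exp\Big(ds\big[4\sqrt\alpha+\delta(e^{4\sqrt\alpha}-1)-(1-\delta)(1-e^{-1/\sqrt\alpha})\big]\Big).
\]
The bracket tends to $-1$ as $\alpha,\delta\to0$, so it can be made smaller than $-(1+b)/2$.
\end{proof}

Fix these $\alpha,\delta$. For an integer $\ell\ge1$, let $\mathcal B_\ell$ be the union of the traps with more than $\ell$ vertices. Components with at most $\delta n$ vertices are traps, so
\begin{equation}\label{eq:traptail}
\P(a\in\mathcal B_\ell)\le Ce^{-cd\ell},\qquad \P(|\cC(a)|=k)\le ke^{-cdk}\quad(k\le\delta n).
\end{equation}
Let $W_\ell=\{x\notin\mathcal B_\ell:|\cC(x)|>\ell\}$. Then
\begin{equation}\label{eq:iso}
|\partial U|\ge\alpha\ell^{-2}\vol(U)\qquad\text{for all }U\subset W_\ell\text{ with }|U|\le\delta n .
\end{equation}
Both sides are additive over the connected pieces of $U$, so it suffices to check this for connected $U$. If $|U|>\ell$, then $U$ is not a trap. If $|U|\le\ell$, then $|\partial U|\ge1$ and $\vol(U)\le\ell(\ell-1)+|\partial U|\le\ell^2|\partial U|$.

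\begin{lemma}\label{lem:gap}
W.h.p., every eigenvalue other than $1$ of the walk on $\cC$ has modulus at most $1-c/\log^4n$.
\end{lemma}

\begin{proof}
We first show that, for some $\zeta>0$, the following holds w.h.p.
\begin{itemize}
\item[$(*)$] Every two-colouring of $\cC$ has at least $\zeta dn$ monochromatic edges. If both classes have at least $\delta n$ vertices, it also has at least $\zeta dn$ bichromatic edges.
\end{itemize}
Write $G$ as the union of independent graphs $G_1\sim\cG(n,p_1)$ and $G_2\sim\cG(n,\varepsilon p)$, so that $p_1\ge(1-\varepsilon)p$. By Theorem~\ref{thm:quoted}(a), we can fix $\varepsilon$ so small that w.h.p.\ the largest component $\cC_1$ of $G_1$ has at least $cn$ vertices, lies in $\cC$, and satisfies $|\cC\setminus\cC_1|\le\delta n/2$.

Condition on $G_1$ and fix a spanning tree of $\cC_1$. Only those colourings of $\cC_1$ need attention in which one of the two edge types occurs at most $\zeta dn$ times in the tree. The types of the tree edges determine the colouring up to a swap of colours. So the number of these colourings is at most
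\[
4\sum_{j\le\zeta dn}\binom nj\le4\,\zeta^{-\zeta dn}(1+\zeta)^n .
\]
Each colouring of $\cC_1$ has at least $cn^2$ monochromatic pairs of vertices. It has at least $cn^2$ bichromatic pairs if both classes have at least $\delta n/2$ vertices. A given set of $cn^2$ pairs contains at least $c'dn$ edges of $G_2$ with probability at least $1-e^{-c'dn}$, where $c'>0$ does not depend on $\zeta$. For small $\zeta$, a union bound proves $(*)$.

Take $\ell=\lceil C\log n\rceil$. By \eqref{eq:traptail}, w.h.p.\ $\mathcal B_\ell=\emptyset$ and $\cC\subset W_\ell$. Also $\vol(\cC)\le2dn$ w.h.p. Apply \eqref{eq:iso} to cuts of $\cC$ with a side of at most $\delta n$ vertices, and $(*)$ to all other cuts. Cheeger's inequality (Theorem~\ref{thm:quoted}(b)) then bounds the spectral gap $\gamma$ from below by $c/\log^4n$.

It remains to bound the least eigenvalue, which we write as $-1+\xi$. Let $f$ be a corresponding eigenfunction with $\pi(f^2)=1$. For the stationary walk, $\EB(f(X_0)+f(X_1))^2=2\xi$. Since $\big||u|-|v|\big|\le|u+v|$, the Poincar\'e inequality gives $\Var_\pi|f|\le\xi/\gamma$. Suppose that $\xi\le\gamma/4$. Then $\pi(|f|)\ge3/4$, and hence $\pi(|f|<1/2)\le16\xi/\gamma$. Colour each vertex according to whether $f\ge0$ there. On a monochromatic edge, $|f(X_0)+f(X_1)|\ge|f(X_0)|$. So $(*)$ gives $\zeta\le16\xi/\gamma+8\xi$. In all cases $\xi\ge c\gamma$.
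\end{proof}

Fix a vertex $a$. Let $\hat\P$ have density $d_a/\E d_a$ with respect to $\P$, and let $\|\cdot\|_r$ be the norm of $L^r(\hat\P)$. Under $\hat\P$ we have $d_a-1\sim\Bin(n-2,p)$. Therefore
\begin{equation}\label{eq:biased}
\|d_a/d\|_r+\|d/d_a\|_r\le C_r,\qquad \hat\P(\,\cdot\,)\le C\,\P(\,\cdot\,)^{1/2}.
\end{equation}
Since $\sum_ad_aP^j(a,x)=d_x$, the walk from $a$ is stationary under $\hat\P$: the rooted graphs $(G,X_j)$ and $(G,a)$ have the same law up to isomorphism.

\begin{lemma}\label{lem:return}
Let $k\ge2$, $\ell=\lfloor k^{1/7}\rfloor$ and $R_k=P^{2k}(a,a)\I\{|\cC(a)|>\ell\}$. For every $r\ge1$,
\[
\|R_k\|_r\le C_r\min\big\{d^{-2},\ d/n+e^{-c_rk^{1/7}}\big\}.
\]
\end{lemma}

\begin{proof}
By reversibility, $P^{2k}(a,a)\le P^4(a,a)$. Suppose that all vertices within distance two of $a$ have degree at least $d/2$, and that no two vertices have more than $J$ common neighbours. Then
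\[
P^4(a,a)\le P^2(a,a)^2+\max_{y\ne a}P^2(y,a)\le4(1+J)d^{-2}.
\]
These conditions fail with $\P$-probability at most $Cd^2e^{-cd}+n^2(d^2/n)^J$. For a suitable $J=J(r)$ this is at most $C_rd^{-4r}$, and \eqref{eq:biased} gives the first bound.

For the second bound, write $P_U$ for $P$ with all entries outside $U\times U$ set to zero, and let $W=W_\ell$. Suppose $a\in W$, and put
\[
u_j(x)=P_W^j(x,a)/d_a,\qquad g_j=\big(u_j-2/(\delta n)\big)_+ .
\]
Reversibility gives $\sum_xd_xu_j(x)\le1$, so $g_j$ is supported on at most $\delta n/2$ vertices of $W$. Let $U$ be the union of the supports of $g_j$ and $g_{j+1}$. On $W$ we have $u_{j+1}\le Pg_j+2/(\delta n)$, and hence $0\le g_{j+1}\le P_Ug_j$.

By \eqref{eq:iso} and Theorem~\ref{thm:quoted}(b), the norm of $P_U$ on the degree-weighted $\ell^2$ space is at most $1-\alpha^2\ell^{-4}/2$. In that space $g_0$ has norm at most $d_a^{-1/2}$. Iterating, we obtain $g_{2k}(a)\le d_a^{-1}e^{-\alpha^2k/\ell^4}$, and so
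\[
P_W^{2k}(a,a)\le\frac{2d_a}{\delta n}+e^{-\alpha^2k/\ell^4}.
\]
This is trivially true for $a\notin W$ as well. If $|\cC(a)|>\ell$, then $P^{2k}(a,a)-P_W^{2k}(a,a)$ is at most the probability that the walk visits $\mathcal B_\ell$ by time $2k$. By stationarity, \eqref{eq:traptail} and \eqref{eq:biased}, this probability has $\hat\P$-mean at most $Cke^{-c\ell}$. It takes values in $[0,1]$, so the same bound holds for its $r$-th moment.
\end{proof}

\subsection{The influence of an edge}
With sums over all vertices of $G$, define
\[
V_1=\sum_zd_z,\qquad V_2=\sum_zd_z(d_z-1),
\]
\[
f_k=\sum_zd_z^2\,\PB_{z,z}(\tau^+=k),\qquad m_k=\sum_zd_z\I\{|\cC(z)|=k\}.
\]
Since $\PB_{z,z}(\tau^+=1)=1/d_z$, we have
\begin{equation}\label{eq:MF}
\begin{aligned}
\tM&:=\sum_zd_z\I\{|\cC(z)|>T\}=V_1-\sum_{k=2}^Tm_k,\\
\tF&:=\sum_zd_z^2\,\PB_{z,z}(\tau^+>T)=V_2-\sum_{k=2}^Tf_k .
\end{aligned}
\end{equation}
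On small components the walks re-meet quickly. If $|\cC(z)|=s\ge2$, the pair started at $(z,z)$ is a simple random walk on a connected graph with at most $s^2$ vertices. Theorem~\ref{thm:quoted}(c) and the Markov property give
\begin{equation}\label{eq:small}
\PB_{z,z}(\tau^+\ge k)\le Ce^{-ck/s^6}.
\end{equation}
The part of $f_k$ that involves the vertex $a$ is
\[
I_k(a)=\sum_zd_z^2\,\PB_{z,z}\big(\tau^+=k,\ a\in\{X_j,Y_j:0\le j\le k\}\big).
\]

\begin{lemma}\label{lem:influence}
For $k\ge2$, with $\varepsilon_k=d^{1/4}e^{-ck^{1/7}}+k\sqrt d\,n^{-0.06}$,
\[
\E I_k(a)\le C\varepsilon_k,\qquad \cD(f_k)\le C\sqrt d\,\varepsilon_k .
\]
For $2\le k\le T$ we also have $\cD(m_k)\le Ce^{-cdk}$. In particular,
\begin{equation}\label{eq:sumD}
\sum_{k=2}^T\cD(f_k)\le C\big(d^{3/4}+dn^{-0.04}\big),\qquad \sum_{k=2}^T\cD(m_k)\le Ce^{-cd}.
\end{equation}
\end{lemma}

\begin{proof}
Bound the event $\{\tau^+=k\}$ by $\{X_k=Y_k\}$, and reverse one of the two trajectories using $d_zP^k(z,w)=d_wP^k(w,z)$. The pair becomes a single closed walk through $a$:
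\begin{align*}
I_k(a)&\le2\sum_{j=0}^k\sum_{z,w}d_z^2P^j(z,a)P^{k-j}(a,w)P^k(z,w)\\
&=2\sum_{j=0}^k\EB_a\big[d_{X_{k-j}}d_{X_{2k-j}};X_{2k}=a\big]\\
&\le2\sum_{j=0}^k\EB_a\big[d_{X_{k-j}}^{10}d_{X_{2k-j}}^{10}\big]^{0.1}\,P^{2k}(a,a)^{0.9}.
\end{align*}
By stationarity and \eqref{eq:biased}, the first factor in each term of the last sum has $L^{10}(\hat\P)$-norm at most $Cd^2$. We use this bound when $|\cC(a)|>\ell=\lfloor k^{1/7}\rfloor$. Otherwise, \eqref{eq:small} gives $I_k(a)\le C\ell^3e^{-ck/\ell^6}\le Ce^{-ck^{1/7}}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:return},
\begin{align*}
\|I_k(a)\|_4&\le Ckd^2\|R_k\|_8^{0.9}+Ce^{-ck^{1/7}}\\
&\le Ck\min\big\{d^{0.2},d^2e^{-ck^{1/7}}\big\}+Ck\,d^{2.9}n^{-0.9}\le C\varepsilon_k .
\end{align*}
The last step uses $\min\{u,v\}\le u^{0.99}v^{0.01}$ and $d^{2.4}\le n^{0.84}$. Since $I_k(a)=0$ for isolated $a$, we get $\E I_k(a)\le\hat\E[(d/d_a)I_k(a)]\le C\varepsilon_k$.

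A pair of trajectories that avoids $a$ and $b$ has the same weight in $G+ab$ and in $G-ab$. Hence $|\nabla_{ab}f_k|\le\sum_\pm(I_k^\pm(a)+I_k^\pm(b))$, where $I_k^\pm$ is computed in $G\pm ab$. Moreover,
\[
p\,\E[I_k^+(a)^2]=\E[A_{ab}I_k(a)^2],\qquad (1-p)\,\E[I_k^-(a)^2]\le\E[I_k(a)^2].
\]
Summing over $b$ and using \eqref{eq:biased}, we find
\[
\cD(f_k)^2\le C\,\E\big[(d_a+d)I_k(a)^2\big]\le Cd\,\hat\E\big[(1+d/d_a)I_k(a)^2\big]\le Cd\,\varepsilon_k^2 .
\]
The first of these inequalities also holds for $m_k$, with $k^2\I\{|\cC(a)|=k\}$ in place of $I_k(a)$. By \eqref{eq:traptail} it gives $\cD(m_k)^2\le C(k+d)k^5e^{-cdk}$.
\end{proof}

\subsection{The centring}
Let the two walks start at the same vertex $z$ and move in turn, and record the sequence $z,X_1,Y_1,X_2,Y_2,\dots$ up to a total of $i\ge2$ steps. Such a sequence, up to relabelling of the vertices, is a \textit{shape} of length $i$. The edges traversed by a shape $\omega$ form a connected graph $H$. We call $\omega$ a \textit{tree shape} if $H$ is a tree. For $x\in H$, let $\nu_x$ be the number of steps that leave $x$, reduced by two if $x$ is the starting vertex. Then $\nu_x\ge0$, $\sum_x\nu_x=i-2$, and
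\begin{equation}\label{eq:shape}
Z_\omega:=\sum_zd_z^2\,\PB_{z,z}(\text{the first $i$ steps have shape }\omega)=\sum_{\iota\colon H\hookrightarrow G}\ \prod_{x\in H}d_{\iota(x)}^{-\nu_x}.
\end{equation}
Each $f_k$ is the sum of $Z_\omega$ over a finite set of shapes of length $2k$.

\begin{lemma}\label{lem:means}
The function $\kappa$ is continuous and positive on $(1,\infty)$, and $\kappa(d)=d^2-1-2/d+O(d^{-2})$ as $d\to\infty$. Moreover,
\[
\E\tF=n\kappa(d)+O(T^3d^2),\qquad \E\tM=n\mu(d)+O(T^3d).
\]
\end{lemma}

\begin{proof}
Let $\omega$ have length at most $2T$, and let $H$ have $v$ vertices and $m$ edges. Identify $H$ with a fixed labelled copy in $[n]$. The \textit{weight} of $\omega$ is
\[
w_n(\omega):=\frac{\E Z_\omega}n=(n-1)\cdots(n-v+1)\,p^m\,\E\Big[\prod_{x\in H}d_x^{-\nu_x}\,\Big|\,H\subset G\Big].
\]

\textit{Step 1: tree shapes.} Let $\Pi$ be Poisson with mean $d$. Apply the identity $\E[\Pi(\Pi-1)\cdots(\Pi-j+1)g(\Pi)]=d^j\E g(\Pi+j)$ at each vertex of $H$. It shows that the corresponding weight on $\cT$ is
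\begin{equation}\label{eq:w}
w(\omega):=\E\big[d_\rho^2\,\PB^\cT_{\rho,\rho}(\text{shape }\omega)\big]=d^m\prod_{x\in H}\E(\deg_Hx+\Pi)^{-\nu_x}.
\end{equation}
In $G$, further edges between vertices of $H$ can only decrease $\prod_xd_x^{-\nu_x}$, and there are none with probability at least $1-v^2p$. The numbers of edges from the vertices of $H$ to the other vertices are independent copies of $\xi\sim\Bin(n-v,p)$.

Uniformly in $u\ge0$, we have $\E e^{-u\xi}/\E e^{-u\Pi}=\exp(O(vp+np^2))$. For $b,\nu\ge1$,
\[
(b+j)^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-bu}e^{-ju}\,du .
\]
So the same estimate holds for $\E(b+\xi)^{-\nu}/\E(b+\Pi)^{-\nu}$. Multiplying over the vertices of $H$ gives
\[
w_n(\omega)=w(\omega)\big(1+O(T^2d^2/n)\big).
\]

\textit{Step 2: shapes with a cycle.} The weight of a shape is the sum of the weights of its one-step extensions, and the shapes of any given length have total weight $\E d_z^2\le2d^2$. Let $\omega$ be a tree shape whose next step leaves $x$. Let $\omega_y$ be an extension that closes a cycle by a new edge $xy$ with $y\in H$. Let $\omega'$ be the extension by an edge $xy'$ with $y'\notin H$.

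Exchanging the states of the pairs $xy$ and $xy'$ maps the law of $G$ given $H+xy\subset G$ to its law given $H+xy'\subset G$. The exchange does not increase $d_y$, and it preserves the degrees of all other vertices of $H$. The two extensions have the same exponents on $H$, and $\nu_{y'}=0$. Hence
\[
w_n(\omega_y)\le\frac{w_n(\omega')}{n-v}.
\]
Sum over $y$, over $\omega$, and over the step at which the first cycle is closed. For $k\le T$, the shapes of length $2k$ that contain a cycle thus have total weight $O(T^2d^2/n)$. With $\phi_k=\E[d_\rho^2\,\PB^\cT_{\rho,\rho}(\tau^+=k)]$, we conclude that
\begin{equation}\label{eq:fkmean}
\E f_k/n=\phi_k+O\big((1+\phi_k)T^2d^2/n\big),\qquad 2\le k\le T.
\end{equation}

\textit{Step 3: estimates on the tree.} Since $\E d_\rho^2=d^2+d$ and $\phi_1=d$, we have $\kappa=d^2-\sum_{k\ge2}\phi_k$. Clearly $f_k\le\sum_aI_k(a)$. Letting $n\to\infty$ with $d$ and $k$ fixed in \eqref{eq:fkmean} and Lemma~\ref{lem:influence}, we get
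\begin{equation}\label{eq:phitail}
\phi_k\le Cd^{1/4}e^{-ck^{1/7}}\qquad(k\ge2,\ d\ge d_*).
\end{equation}
Each $\phi_k$ is continuous in $d$ by \eqref{eq:w}, and $d_*>1$ is arbitrary. So $\kappa$ is continuous.

By Theorem~\ref{thm:quoted}(d), with positive probability $\rho$ has two children with transient subtrees. On this event, the two walks have a positive chance of entering different subtrees at the first step and never leaving them. Thus $\kappa>0$.

For $k=2$ there is a single tree shape, in which the walks step to different neighbours and return. So $\phi_2=(1-e^{-d})^2$. For $k=3$ there are two: one walk follows $\rho,x,\rho,y$ and the other follows $\rho,y,y',y$. By \eqref{eq:w}, $\phi_3=2/d+O(d^{-2})$. In general, a tree shape contributing to $\phi_k$ forms a closed walk of length $2k$, so it has at most $k$ edges. Hence $\phi_k\le C_kd^{2-k}$.

To sum these bounds, let $Q_0$ be the restriction of $P\otimes P$ to pairs $x\ne y$ of non-isolated vertices. It is a self-adjoint contraction for the weights $d_xd_y$. By reversibility, $f_k=\langle g,Q_0^{k-2}g\rangle$ with $g(x,y)=\PB_{x,y}(X_1=Y_1)$. For $k\ge6$ it follows that $f_k\le f_6$, and so $\phi_k\le\phi_6\le Cd^{-4}$. Using this for $6\le k\le d$ and \eqref{eq:phitail} for $k>d$, we get $\sum_{k\ge4}\phi_k=O(d^{-2})$. This proves the expansion of $\kappa$ and shows that $\sum_{k\ge2}\phi_k\le C$.

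\textit{Step 4: the means.} We have $\E V_2=nd^2+O(d^2)$. The formula for $\E\tF$ follows by summing \eqref{eq:fkmean} and using \eqref{eq:phitail} for $k>T$.

For $\tM$, explore $\cC(a)$ vertex by vertex until it is exhausted or more than $T$ vertices have been found. Each of at most $T$ steps finds $\Bin(n-j,p)$ new vertices, for some $j\le T$. By Theorem~\ref{thm:quoted}(e), this law is within $(T+1)p$ of the law of $\Pi$ in total variation. Hence
\[
\E[d_a;|\cC(a)|\le T]=\E[d_\rho;|\cT|\le T]+O(T^3p).
\]
Letting $n\to\infty$ with $d$ and $k$ fixed in \eqref{eq:traptail} gives $\P(|\cT|=k)\le ke^{-cdk}$. So the right-hand side equals $\E[d_\rho;|\cT|<\infty]+O(T^3p)=dq^2+O(T^3p)$. Finally, $\E V_1=nd-d$.
\end{proof}

As $q(d)$ decays exponentially in $d$, Lemma~\ref{lem:means} proves the assertions about $\theta$ in Theorem~\ref{thm:main}. It also shows that $\mu(d)/d$ and $\kappa(d)/d^2$ are bounded away from $0$ and $\infty$ on $[d_*,\infty)$.

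\subsection{The fluctuations}
Put $\bar A=A-\E A$ and $\Xi=\sum_z\sum_{x\ne y}\bar A_{zx}\bar A_{zy}$. Then
\begin{equation}\label{eq:V2}
V_2-\E V_2=2(n-2)p\,(V_1-\E V_1)+\Xi,\qquad \Var V_1\le2nd,\qquad \Var\Xi\le2nd^2 .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $L=2\tM/\mu(d)-\tF/\kappa(d)$. Then
\[
\tm=n\theta(d)+\theta(d)(L-\E L)+O_\P(T^3).
\]
\end{lemma}

\begin{proof}
Write $\tM=n\mu(1+x)$ and $\tF=n\kappa(1+y)$. By Lemma~\ref{lem:means}, $\E x$ and $\E y$ are $O(T^3/n)$. By \eqref{eq:chaos}, \eqref{eq:sumD} and \eqref{eq:V2}, $x$ and $y$ are $O_\P((nd)^{-1/2})$.

The following statements hold w.h.p. All components other than $\cC$ have $O(\log n)$ vertices. Hence $\tM=\vol(\cC)$, and by \eqref{eq:small} these components contribute $o(1)$ to $\tF$. For the walk on $\cC$ we therefore have
\[
\chi_T=\frac{\tF-o(1)}{\tM^2}\ge\frac cn,\qquad \|\pi\|^2\le\frac{V_1+V_2}{\tM^2}\le\frac Cn .
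\]
By Lemma~\ref{lem:gap} and Theorem~\ref{thm:quoted}(c), $\cC$ is non-bipartite and Proposition~\ref{prop:kac} applies with $\eta=1/n$. It gives
\[
|\chi_T\tm-1|\le\frac{CT}n\Big(1+\frac{\tm}n\Big).
\]
This implies first that $\tm=O(n)$, and then that $\tm=\tM^2/\tF+O(T)$.

Finally, $\tM^2/\tF=n\theta(1+2x-y)+O_\P(1)$, and $n(2x-y)=L-n=L-\E L+O(T^3)$.
\end{proof}

\begin{proposition}[Bounded degrees]\label{prop:bounded}
There is a function $\sigma\colon(1,\infty)\to(0,\infty)$ such that $(\tm-n\theta(d))/\sqrt n\Rightarrow\cN(0,\sigma(d_\infty)^2)$ whenever $d\to d_\infty\in(1,\infty)$.
\end{proposition}

\begin{proof}
Take $d_*<d_\infty$. The statistics $V_1$ and $V_2$ are pattern sums, and so is each $f_k$ by \eqref{eq:shape}. So is each $m_k$: use the connected graphs $H$ on $k$ vertices and $g_x(j)=\I\{j=\deg_Hx\}$. Put
\[
Z_J=\frac2{\mu(d_\infty)}\Big(V_1-\sum_{k=2}^Jm_k\Big)-\frac1{\kappa(d_\infty)}\Big(V_2-\sum_{k=2}^Jf_k\Big).
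\]
Lemma~\ref{lem:influence}, the bound \eqref{eq:multilinear} and the continuity of $\mu$ and $\kappa$ give $\lim_J\limsup_n\cD(L-Z_J)=0$. Proposition~\ref{prop:criterion} and Lemma~\ref{lem:linear} now yield the asserted convergence, with
\begin{equation}\label{eq:sigma}
\sigma(d_\infty)^2=\theta(d_\infty)^2\lim_{n\to\infty}\Var(L)/n .
\end{equation}
This number depends only on $d_\infty$. To show that it is positive, we check that $\liminf\cD(L)>0$. The idea is to attach a long path to the giant component. This adds volume in proportion to its length, but adds much less to $\tF$.

Fix vertices $a\ne b$ and an integer $j\ge2$. Consider the event that, in $G-ab$, the component of $b$ is a path on $j$ vertices which ends at $b$ and avoids $a$. Its probability tends to $d_\infty^{j-1}e^{-jd_\infty}>0$. Given the path, the rest of the graph is $G'\sim\cG(n-j,p)$. Apply Theorem~\ref{thm:quoted}(a), Lemma~\ref{lem:influence} and Markov's inequality to $G'$. They give $c_0,C_0>0$, \emph{independent of $j$}, such that for large $n$, with conditional probability at least $c_0$,
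\begin{equation}\label{eq:good}
|\cC(a)|>T\quad\text{and}\quad(d_a+1)^2+\sum_{k=2}^TI_k(a)\le C_0\qquad\text{in }G'.
\end{equation}

On this event $\nabla_{ab}\tM=2j$, once $T\ge j$. We bound the increase of each of the non-negative terms
\[
d_z^2\,\PB_{z,z}(\tau^+>T)=d_z(d_z-1)-d_z^2\,\PB_{z,z}(2\le\tau^+\le T)
\]
of $\tF$ when $ab$ is inserted. For $z\in G'\setminus\{a\}$ the degree is unchanged, and pairs of trajectories that avoid $a$ keep their probability. So these terms increase in total by at most $\sum_{k=2}^TI_k(a)$, computed in $G'$. The term $z=a$ increases by at most $(d_a+1)^2$.

Let $u_r$ be the probability that two independent simple random walks on $\mathbb Z$ started at $0$ do not meet at times $1,\dots,r$. By recurrence, $u_r\to0$. A vertex of the path at distance $r$ from its nearer end contributes at most $4u_r$ after the insertion. Altogether,
\[
\nabla_{ab}L\ge\frac{4j}{\mu(d)}-\frac1{\kappa(d)}\Big(C_0+8\sum_{r=0}^ju_r\Big).
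\]
The sum is $o(j)$, so we can fix $j$ such that the right-hand side exceeds $1$ for large $n$. Then $\liminf\P(\nabla_{ab}L\ge1)>0$. Since $\cD(L)^2=\frac12(n-1)p(1-p)\E(\nabla_{ab}L)^2$, we get $\liminf\cD(L)>0$.
\end{proof}

\begin{proposition}[Growing degrees]\label{prop:growing}
If $d\to\infty$ and $d\le n^{0.35}$, then
\begin{equation}\label{eq:Xi}
\tm=n\theta(d)-1-\Xi/d^2+o_\P(\sqrt n/d).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:chaos} and \eqref{eq:sumD}, the sums over $k$ in \eqref{eq:MF} contribute $o_\P(\sqrt n/d)$ to $L-\E L$. So \eqref{eq:V2} gives
\[
L-\E L=\Big(\frac2\mu-\frac{2(n-2)p}\kappa\Big)(V_1-\E V_1)-\frac\Xi\kappa+o_\P(\sqrt n/d).
\]
The first bracket is $O(d^{-2})$ by Lemma~\ref{lem:means}, so the first term is $O_\P(\sqrt n\,d^{-3/2})$. Also $\theta/\kappa=(1+o(1))d^{-2}$, $\Xi=O_\P(d\sqrt n)$ and $1\le T^3=o(\sqrt n/d)$. Now apply Lemma~\ref{lem:linear}.
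\end{proof}

\section{Application to dense random graphs}\label{sec:dense}

\begin{proposition}\label{prop:dense}
The expansion \eqref{eq:Xi} also holds if $d\ge n^{0.35}$ and $\limsup p<1$.
\end{proposition}

\begin{proof}
Write $\tO(u)$ for a number, vector or matrix whose norm is w.h.p.\ at most $u\log^Cn$. Call a term \textit{negligible} if it is $o_\P(\sqrt n/d)$. Terms of size $\tO(nd^{-5/2})$, $\tO(\sqrt n\,d^{-3/2})$ or $\tO(1/d)$ are negligible. By Theorem~\ref{thm:quoted}(f), $\max_x|d_x-d|$ and $\|\bar A\|$ are $\tO(\sqrt d)$.

\textit{Step 1: the spectrum.} The matrix $\hat P$ is the sum of a positive semidefinite matrix of rank one and
\[
N=D^{-1/2}(\bar A-pI)D^{-1/2}=\bar A/d+\tO(1/d).
\]
So the eigenvalues of $\hat P$ other than the largest interlace those of $N$. In particular, $G$ is w.h.p.\ connected and non-bipartite. Let $\psi=(\sqrt{\pi_x})_x$ and $B=\hat P-\psi\psi^\top$. Interlacing gives $\|B\|\le\|N\|=\tO(d^{-1/2})$ and
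\[
\tr B^4=\tr N^4+O(\|N\|^4)=d^{-4}\tr\bar A^4+\tO(nd^{-5/2}).
\]
Now $\tr\bar A^4=2\sum_x(\sum_y\bar A_{xy}^2)^2-\sum_{x,y}\bar A_{xy}^4+S$, where $S$ is the sum over closed walks on four distinct vertices. The variable $S$ is centred with variance $O(d^4)$, and $\sum_{x,y}\bar A_{xy}^4=O_\P(nd)$. Furthermore,
\begin{equation}\label{eq:row}
\sum_y\bar A_{xy}^2=(1-2p)d_x+(n-1)p^2=d(1-p)+\tO(\sqrt d)
\end{equation}
uniformly in $x$. Since $np/d^2=1/d$, we obtain
\begin{equation}\label{eq:trace}
\tr B^4=2n/d^2+\tO(nd^{-5/2}+1/d).
\end{equation}

\textit{Step 2: inverting $K$.} Let $\Psi=\diag(\psi)$. For $k\ge1$,
\[
\hat P^k\circ\hat P^k-\pi\pi^\top=B^k\circ B^k+2\Psi B^k\Psi .
\]
The first matrix on the right is a principal submatrix of $B^k\otimes B^k$, so its norm is at most $\|B\|^{2k}$. The second has norm at most $2\|B\|^k\max_x\pi_x$. Hence
\[
K=I+\hat P\circ\hat P-2\pi\pi^\top+B^2\circ B^2+\tO\big(d^{-3}+(nd)^{-1}\big),
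\]
and $K=I+\tO(1/d)$ is w.h.p.\ invertible.

Let $v=\pi/\|\pi\|$. As $v_x$ is proportional to $d_x$, we have $((\hat P\circ\hat P)v)_x=v_x/d_x$. Thus $(\hat P\circ\hat P)v=v/d+\tO(d^{-3/2})$, and the part of $Kv$ orthogonal to $v$ is $\tO(d^{-3/2})$. The Schur complement formula gives
\[
1/(v^\top K^{-1}v)=v^\top Kv+\tO(d^{-3}).
\]
Next, $v^\top(\hat P\circ\hat P)v=1/(V_1\|\pi\|^2)$. Since $v_xv_z/\|\pi\|^2=1+\tO(d^{-1/2})$ uniformly, we also have $\|\pi\|^{-2}v^\top(B^2\circ B^2)v=(1+\tO(d^{-1/2}))\tr B^4$. Proposition~\ref{prop:K} and \eqref{eq:trace} yield
\begin{equation}\label{eq:dense}
\tm=\frac1{\|\pi\|^2}+\frac1{V_1\|\pi\|^4}-2+\frac{2n}{d^2}+o_\P(\sqrt n/d).
\end{equation}

\textit{Step 3: the degrees.} Put $\bar d=V_1/n=d\,(1+O_\P((nd)^{-1/2}))$ and $y=\sum_x(d_x-\bar d)^2/(n\bar d^2)$. Then $\|\pi\|^{-2}=n/(1+y)$. By the first equality in \eqref{eq:row},
\[
\sum_x(d_x-\bar d)^2=\Xi+\sum_{x,z}\bar A_{xz}^2-\frac{(V_1-\E V_1)^2}n=\Xi+nd(1-p)+O_\P(\sqrt{nd}).
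\]
Therefore $ny=\Xi/d^2+n/d-1+O_\P(\sqrt n\,d^{-3/2})$. In particular $y=1/d+O_\P(1/(d\sqrt n)+1/n)$. Up to negligible terms,
\[
\frac1{\|\pi\|^2}=n-\frac\Xi{d^2}-\frac nd+1+\frac n{d^2},\qquad
\frac1{V_1\|\pi\|^4}=\frac n{\bar d(1+y)^2}=\frac nd-\frac{2n}{d^2}.
\]
So \eqref{eq:dense} becomes $\tm=n+n/d^2-1-\Xi/d^2+o_\P(\sqrt n/d)$. This is \eqref{eq:Xi}, because $n\theta(d)=n+n/d^2+O(n/d^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertions about $\theta$ were noted after Lemma~\ref{lem:means}. All the limit statements above also hold along subsequences of $n$. By Propositions~\ref{prop:growing} and~\ref{prop:dense} and Theorem~\ref{thm:quoted}(g),
\begin{equation}\label{eq:large}
\frac{d\,(\tm-n\theta(d)+1)}{(1-p)\sqrt n}\Rightarrow\cN(0,2)\qquad\text{if }d\to\infty\text{ and }\limsup p<1 .
\end{equation}

Let $\sigma$ be as in Proposition~\ref{prop:bounded}, and let $d^{(j)}\to d_\infty\in(1,\infty]$. Apply that proposition to each fixed $d^{(j)}$. We can then choose an increasing sequence $n_j\ge(d^{(j)})^3$ with the following property: on $\cG(n_j,d^{(j)}/n_j)$, the law of the ratio in \eqref{eq:large} is within L\'evy distance $1/j$ of $\cN(0,(d^{(j)}\sigma(d^{(j)}))^2)$. Along this sequence the same ratio converges to $\cN(0,d_\infty^2\sigma(d_\infty)^2)$ if $d_\infty<\infty$, and to $\cN(0,2)$ otherwise. Hence $\sigma$ is continuous, and $d\,\sigma(d)\to\sqrt2$ as $d\to\infty$.

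Finally, let $p_n$ be as in the theorem. Every subsequence has a further subsequence along which $d$ converges in $(1,\infty]$. Along it, \eqref{eq:main} follows from Proposition~\ref{prop:bounded} if the limit is finite, and from \eqref{eq:large} otherwise.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof shows two kinds of behaviour. If $d\to\infty$, at any speed, the fluctuations come from the single statistic $\Xi$. For bounded $d$, the linearisation $L$ involves all re-meeting times and the volume of the giant component. The spectral gap is used only to truncate at time $T$, and a polylogarithmic bound suffices for that. The variance is controlled by averaged return probabilities, on which rare traps have little effect.

If $\liminf d>1$ and $d\le n^{0.35}$, then \eqref{eq:hmax} shows that w.h.p.\ $\max_{x,y\in\cC}\EB_{x,y}\tau=\tm+O(T)$. In this range \eqref{eq:main} therefore also holds for the worst-case expected meeting time.

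Theorem~\ref{thm:main} is a limit theorem. It gives neither a rate of convergence nor an explicit tail bound of the kind in \cite{BK24}. The variance is identified as the limit \eqref{eq:sigma}, and we know no closed form for it. Our constants degenerate as $d_*\downarrow1$, so we do not treat the regime $d\to1$ with $(d-1)^3n\to\infty$. We expect Gaussian fluctuations there too, but this remains open.

\section{Literature}

\begingroup
\renewcommand{\section}[2]{}
\endgroup

\appendix
\section{Quoted results}

\begin{theorem}\label{thm:quoted}
In \textup{(a)}, \textup{(f)} and \textup{(g)}, let $G\sim\cG(n,p)$ and $d=np$.
\begin{enumerate}
\item[(a)] \textup{(\cite[Chapter~5]{JLR00})} If $d\ge d_*>1$, then $|\cC|/n=1-q(d)+o_\P(1)$, and w.h.p.\ all other components have $O(\log n)$ vertices.

\item[(b)] \textup{(Cheeger's inequalities, \cite{LS88})} The spectral gap of simple random walk on a finite connected graph is at least $\Phi^2/2$, where $\Phi$ is the minimum of $|\partial U|/\vol(U)$ over non-empty sets of at most half the total volume. If $U$ is a set of non-isolated vertices and $|\partial U'|\ge\varphi\vol(U')$ for all $U'\subset U$, with $\varphi\ge0$, then the largest eigenvalue of $P_U$ is at most $1-\varphi^2/2$. By the Perron--Frobenius theorem, this eigenvalue is the norm of $P_U$ on the degree-weighted $\ell^2$ space.

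\item[(c)] \textup{(\cite[Chapters~10 and~12]{LP17})} For simple random walk on a connected graph with $N$ vertices, all expected hitting times are at most $N^3$. If all eigenvalues other than $1$ have modulus at most $\lambda$, then $|P^j(x,y)/\pi_y-1|\le\lambda^j/\min_z\pi_z$.

\item[(d)] \textup{(\cite{Lyo90})} A Galton--Watson tree with mean offspring greater than one is almost surely transient for simple random walk on the event that it is infinite.

\item[(e)] \textup{(\cite{BH84})} The total variation distance between $\Bin(m,p)$ and the Poisson law of mean $mp$ is at most $p$.

\item[(f)] \textup{(Scalar and matrix Bernstein inequalities, \cite{Tro12})} If $d\ge\log n$, then w.h.p.\ both $\max_x|d_x-d|$ and $\|A-\E A\|$ are $O(\sqrt{d\log n})$.

\item[(g)] \textup{(\cite{Jan94}; see also \cite[Section~6.4]{JLR00} and \cite[Section~4.4]{BK26})} If $d\to\infty$ and $\limsup p<1$, then $\Xi/(\sqrt{2n}\,d(1-p))\Rightarrow\cN(0,1)$.
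\end{enumerate}
\end{theorem}

\end{document}
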